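# Optimal Message Size for Hereditary Pruning in Multiobjective GAI Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many utility vectors must be propagated in a generalized additive (GAI) network to obtain an ε-covering of the Pareto set. For a fixed number $m\ge 2$ of objectives with values at most $K$, coverings of size $O((\log K/\varepsilon)^{m-1})$ always exist. The approximation scheme of Dubus, Gonzales and Perny, however, uses a grid that is $L$ times finer, where $L$ is the number of cliques. We consider all deterministic pruning rules that are *hereditary*: a vector rejected from a set is rejected from every larger set. For chains of $L$ cliques and $K\ge\max\{2,\varepsilon^{-4}\}$, we prove that the worst-case number of vectors such rules must keep per separator value is

$$\Theta\Big(\big(\min\{\sqrt L,\,1/\varepsilon\}\cdot \log K/\varepsilon\big)^{m-1}\Big).$$

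Thus, on long chains, hereditary pruning doubles the exponent of $1/\varepsilon$. Our main result is the lower bound, which needs no complexity assumption. It holds with three attributes per clique if hard constraints are allowed, and with large cliques otherwise. An explicit rule attains it on chains, and within a factor polylogarithmic in $L$ on trees.

## 1 Introduction

Decisions involving several agents or criteria rarely have a single best solution, and on combinatorial domains the Pareto set is often too large to list. The usual remedy is an ε-covering: a set of solutions that matches every feasible solution within a factor $1+\varepsilon$ on all objectives. With $m$ objectives taking integer values at most $K$, there is always a covering of size $O((\log K/\varepsilon)^{m-1})$ [Papadimitriou and Yannakakis, 2000].

Dynamic programming computes coverings by extending partial solutions and pruning them along the way. Each pruning loses some accuracy, so the classical schemes divide the tolerance ε by the number of stages. This is done for shortest paths and state-space search [Warburton, 1987; Perny and Spanjaard, 2008; Tsaggouris and Zaroliagis, 2009]. Dubus *et al.* [2009] do the same for GAI networks: with $L$ cliques, they prune at ratio $(1+\varepsilon)^{1/L}$ and keep $O((L\log K/\varepsilon)^m)$ vectors per separator value. Their exact and approximate algorithms differ only in the pruning function, `GetLabelsNonDom`. This suggests asking how small the messages could be if that function were chosen as well as possible.

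Recent work on paths shows that dividing ε by the number of stages can be avoided. Improving on Ashvinkumar *et al.* [2025], Ashvinkumar [2026] approximates resource-constrained shortest paths in near-linear time. His tables store probabilities rather than utility vectors, and use $\Theta(\varepsilon^{-2})$ levels per resource, whereas a covering needs a resolution of only ε. These are upper bounds, and they do not say whether intermediate results ever need to be finer than the final one.

We settle this question on chains for hereditary pruning. This class contains the Pareto filter, grid filters with fixed priorities, all rules keeping the best vectors for a fixed family of scalarizing functions, and all rules whose result is independent of the order in which sets are merged. We show that the factor $L$ can be replaced by $\min\{\sqrt L,1/\varepsilon\}$ and by nothing of smaller order. To our knowledge, the only lower bound previously available for this class was the size of the covering itself.

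Section 2 defines pruning rules and states the result. Section 3 proves the lower bound and gives a matching rule. Section 4 treats nets without hard constraints, adaptive choices among several rules, and trees.

## 2 Pruning Rules and their Width

Throughout, $m\ge2$ is fixed, $0<\varepsilon\le1$ and $K\ge2$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $m$. Vectors are compared componentwise, $\mathbf 1=(1,\dots,1)$, $e_i$ is the $i$th unit vector, and $\|\cdot\|$ is the maximum norm. A vector $u$ *ε-dominates* $v$ if $(1+\varepsilon)u\ge v$.

**Definition 1 (GAI chain)** *A GAI chain consists of sets $\mathbf C_0,\dots,\mathbf C_{L-1}$ of finite-domain attributes, called cliques, such that the cliques containing any given attribute are consecutive. Clique $j$ has a table $u_j:X_{\mathbf C_j}\to\mathbb Z_+^m\cup\{\bot\}$, where $X_{\mathbf C_j}$ is the product of the domains of its attributes and $\bot$ marks a forbidden entry. An assignment $x$ is feasible if it uses no forbidden entry, and its utility is then $\sum_j u_j(x_{\mathbf C_j})$. The chain is $K$-bounded if every partial sum $\sum_{j\ge j_0}u_j(x_{\mathbf C_j})$ without a forbidden entry is at most $K\mathbf 1$.*

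Forbidden entries express hard constraints. The tables of Dubus *et al.* have none, and Section 4 covers that case. An *ε-covering* is a set of feasible utility vectors such that every feasible utility vector is ε-dominated by one of them.

**Definition 2 (pruning rule)** *A pruning rule $\Phi$ maps every $A\subseteq\{0,\dots,K\}^m$ to a subset $\Phi(A)\subseteq A$, nonempty if $A$ is nonempty. Its width is $\max_A|\Phi(A)|$. It is hereditary if*

$$v\in A\subseteq B\ \text{ and }\ v\in\Phi(B)\ \Longrightarrow\ v\in\Phi(A).$$

Heredity is the condition of Chernoff [1954] in choice theory. We put no limit on the time needed to evaluate $\Phi$.

**Example 1** *The following rules are hereditary.*

1. *Keep the non-dominated vectors.*
2. *Fix a grid and a total order, and keep the first vector of each occupied box that no other occupied box dominates.*
3. *Fix any family of scalarizing functions, such as weighted sums or Tchebycheff distances, and keep the best vector for each, with fixed tie-breaking.*
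4. *Use any path-independent rule [Plott, 1973], that is, one satisfying $\Phi(A\cup B)=\Phi(\Phi(A)\cup B)$. Indeed, $A\subseteq B$ then gives $\Phi(B)\subseteq\Phi(A)\cup(B\setminus A)$.*

Messages are collected from clique $L-1$ towards the root, clique $0$. Let $\mathbf S_j=\mathbf C_j\cap\mathbf C_{j-1}$ be the separators, with $\mathbf S_0=\mathbf S_L=\emptyset$. Starting from $\mathcal M_L=\{0\}$, clique $j$ computes, for each value $z$ of $\mathbf S_j$,

$$\mathcal M_j[z]=\Phi_{j,z}\Big(\big\{u_j(x)+v\ :\ x\in X_{\mathbf C_j},\ x_{\mathbf S_j}=z,\ u_j(x)\ne\bot,\ v\in\mathcal M_{j+1}[x_{\mathbf S_{j+1}}]\big\}\Big).$$

The vectors handled in this process are called *labels*. The output is $\mathcal M_0$, and each of its labels is the utility of a feasible solution.

**Definition 3 (pruning scheme)** *Given $L$, $K$ and ε, a pruning scheme assigns a rule $\Phi_{j,z}$ to each message entry of each chain of $L$ cliques. The rule may depend on $j$, $z$, the cliques and the domains, but not on the tables. The scheme is hereditary if all its rules are, and its width is the largest of their widths. It is valid if $\mathcal M_0$ is an ε-covering for every $K$-bounded chain.*

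The approximate `GetLabelsNonDom` of Dubus *et al.* depends on the order in which it scans the labels, and is not hereditary as written. Its order-free counterpart is rule 2 of Example 1 with boxes of ratio $(1+\varepsilon)^{1/L}$. That rule is valid by their argument and has width $O((L\log K/\varepsilon)^{m-1})$. The best possible width is given by

$$W^*=\left(\min\Big\{\sqrt L,\frac1\varepsilon\Big\}\cdot\frac{\log K}{\varepsilon}\right)^{m-1}.$$

**Theorem 1** *(a) If $K\ge\varepsilon^{-4}$, every valid hereditary scheme has width $\Omega(W^*)$. This holds even if validity is required only on chains with Boolean separators, three attributes per clique, and tables of size $(2\log K/\varepsilon)^{O(m)}$, forbidden entries being allowed.*

*(b) For all $L$, $K$ and ε, there is a valid hereditary scheme of width $O(W^*)$. It uses the same rule for all message entries.*

For instance, with two objectives, $L\ge\varepsilon^{-2}$ and $K\ge\varepsilon^{-4}$, the optimal width is $\Theta(\varepsilon^{-2}\log K)$, although $O(\varepsilon^{-1}\log K)$ vectors always suffice for the final covering.

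## 3 Optimal Width in GAI Chains

### 3.1 The Lower Bound

The idea is to follow one good solution along the chain. At each clique, we add a vector to all current labels and offer new labels that are slightly worse than the good solution's current representatives. Whenever the rule prefers the newcomers, the representatives deteriorate. A valid rule must therefore protect some representative most of the time. Heredity implies that a narrow rule can protect only a small fraction of the utility space. By adding random vectors of many different magnitudes, we prevent the representatives from staying in that fraction.

Fix a valid hereditary scheme of width $W$, and put $\Gamma=576m^2(m+32)$.

If $\varepsilon>1/\Gamma$, we only need $W=\Omega((\log K)^{m-1})$. Let the root table list the vectors $(4^{\kappa_1},\dots,4^{\kappa_m})$ with $\kappa\in\mathbb Z_+^m$ and $\sum_i\kappa_i=\lfloor\log_4K\rfloor$, and let all other tables be zero. None of these vectors ε-dominates another, so all must be output, which gives the bound. From now on, assume $\varepsilon\le1/\Gamma$.

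**Parameters.** Let $k=\lfloor1/\varepsilon\rfloor\ge\Gamma$. Let $n=4^\ell$ be the largest power of 4 such that $n\le L$ and $\sqrt n\le k/\Gamma$. Set

$$N=4kn,\qquad r=12n,\qquad J=\lfloor(\log_2K)/8\rfloor .$$

Since $6N\le k^3\le K^{3/4}$, we have $6N\cdot4^J\le K$.

A *scale* is a vector $\kappa\in\mathbb Z_+^m$ with $\sum_i\kappa_i=J$. The set $\mathcal K$ of scales has $\binom{J+m-1}{m-1}=\Omega((\log K)^{m-1})$ elements. Define

$$\sigma_\kappa(x)=(4^{\kappa_1}x_1,\dots,4^{\kappa_m}x_m),\qquad Q=\{N+1,\dots,4N\}^m,\qquad U=\bigcup_{\kappa\in\mathcal K}\sigma_\kappa(Q).$$

If $\kappa'\neq\kappa$, then $\kappa'_i<\kappa_i$ for some $i$. Looking at that coordinate shows that

$$\sigma_{\kappa'}(x')\not\ge\sigma_\kappa(x)\qquad\text{for all }x,x'\in Q.\tag{1}$$

In particular, the sets $\sigma_\kappa(Q)$ are disjoint.

**The net.** It has Boolean attributes $Y_0,\dots,Y_L$ and attributes $V_0,\dots,V_{L-1}$ with domain $U\cup\{*\}$. Clique $j$ is $\{Y_{j+1},V_j,Y_j\}$, so its table has $4(|U|+1)$ entries. Only the tables will vary, and hence the rules are now fixed. Let $\Phi_0$ be the rule at the root. For $j\ge1$, let $\Phi_j$ be the rule of clique $j$ for $Y_j=1$.

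A *trajectory* consists of a scale $\kappa$ and points $c_0\ge c_1\ge\dots\ge c_{n-1}$ of $\{N+1,\dots,3N\}^m$. Write $\sigma=\sigma_\kappa$ and $\tau_j=c_{j-1}-c_j$. Starting from $D_0=\{0,\dots,3N\}^m$, define for $j=0,\dots,n-1$

$$B_j=U\setminus\sigma(c_j+D_j),\qquad D_{j+1}=\Big\{d\in D_j:\ \sigma(c_j+d)\in\Phi_j\big(B_j\cup\{\sigma(c_j+d)\}\big)\Big\}.$$

Informally, $D_j$ contains the offsets from $c_j$ that we cannot force the last $j$ prunings to eliminate. The set $B_j$ contains the labels that we can safely offer at clique $j$. Note that $D_j$ depends only on $\kappa$ and $c_0,\dots,c_{j-1}$.

**Lemma 1** *For every trajectory, $r\mathbf 1\in D_n$.*

*Proof.* Fill the table of clique $j$ as follows, and forbid all other entries.

| $(Y_{j+1},V_j,Y_j)$ | utility | present when |
|---|---|---|
| $(0,*,0)$ | $0$ | $j\ge1$ |
| $(0,v,1)$ | $v$ | $j\le n-1$ and $v\in B_j$ |
| $(0,*,1)$ | $\sigma(c_{n-1}+r\mathbf 1)$ | $j=n-1$ |
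| $(1,*,1)$ | $\sigma(\tau_{j+1})$ | $j\le n-2$ |

As $r\le N$, the vector $\sigma(c_{n-1}+r\mathbf 1)$ is in $U$. A nonzero partial sum is therefore an element of $U$ plus a vector $\sigma(c_j-c_{j'})$. Its coordinates are at most $6N\cdot 4^J$, so the chain is $K$-bounded.

For $j\ge1$, the message entry for $Y_j=0$ is $\{0\}$. For $j\le n-1$, the rule $\Phi_j$ is thus applied to $A_j=B_j\cup I_j$, where

$$I_{n-1}=\{\sigma(c_{n-1}+r\mathbf 1)\},\qquad I_j=\Phi_{j+1}(A_{j+1})+\sigma(\tau_{j+1})\quad(j\le n-2).$$

Call $v\in A_j$ *useful* if $v\ge\sigma(c_j)$. The difference $v-\sigma(c_j)$ does not change when a label moves to the next clique. A useful label was therefore useful when it was created, and by (1) it was created in $\sigma(Q)$. So it has the form $\sigma(c_j+d)$, with an *offset* $d\in D_0$ that stays constant.

Suppose $r\mathbf 1\notin D_n$. We show, for $j=n-1,\dots,0$, that no useful label of $\Phi_j(A_j)$ has its offset in $D_j$.

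For labels of $B_j$, this follows from the definition of $B_j$. Consider a useful label $v\in I_j$ with offset $d\in D_j$. We have $d\notin D_{j+1}$, by our supposition if $j=n-1$ and by induction otherwise. Thus $v$ is rejected from $B_j\cup\{v\}$. By heredity, it is also rejected from $A_j$.

For $j=0$, this says that the output has no useful label. But some feasible solution has utility $\sigma(c_0+r\mathbf 1)$. This vector is at least $(1+\varepsilon)\sigma(c_0)$, because $3\varepsilon N\le r$. Only a useful label can ε-dominate it, which contradicts validity. ∎

**A random trajectory.** Let $4^{\nu(j)}$ be the largest power of 4 dividing $j$. Draw the following independently and uniformly:

- $\kappa$ in $\mathcal K$, and $c_0$ in $\{2N+1,\dots,3N\}^m$;
- $\tau_j$ in $\{0,\dots,k3^{\nu(j)}-1\}^m$, for $1\le j\le n-1$;
- a weight vector $\lambda$ in $[1,2]^m$, and a clique $T$ in $\{0,\dots,n-1\}$.

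Each coordinate of $\sum_j\tau_j$ is less than $\sum_{i\ge0}k3^i\,n/4^i=N$. Hence the points $c_j=c_0-\tau_1-\dots-\tau_j$ form a trajectory.

We measure how $D_j$ shrinks by the function $f_j(w)=\min_{d\in D_j}w\cdot d$. Put $R=2mr=24mn$. By Lemma 1,

$$0=f_0\le f_1\le\dots\le f_n\le R\qquad\text{on }[0,2]^m.\tag{2}$$

Let $d^j$ be the lexicographically first minimizer of $\lambda\cdot d$ over $D_j$. In particular, $d^0=0$. The next lemma says that near-minimizers in a random direction are close to each other.

**Lemma 2** *Let $D\subseteq D_0$ be a random set that contains $r\mathbf 1$ and is independent of $\lambda$, and let $f(w)=\min_{d\in D}w\cdot d$. Let $d,d'\in D$ and $\eta\ge0$ be random variables, possibly depending on $\lambda$, such that $\lambda\cdot d$ and $\lambda\cdot d'$ are at most $f(\lambda)+\eta$. If $\mathbb E\eta\le8R\theta$ with $0<\theta\le1$, then*

$$\mathbb E\|d-d'\|\le(m+32)R\sqrt\theta.$$

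*Proof.* Let $b=\sqrt\theta/2$ and $\Delta_i=2f(\lambda)-f(\lambda+be_i)-f(\lambda-be_i)$. Since $f$ is concave, $\Delta_i\ge0$. Add the inequalities

$$(\lambda+be_i)\cdot d\ge f(\lambda+be_i),\qquad(\lambda-be_i)\cdot d'\ge f(\lambda-be_i).$$

This gives $b(d'_i-d_i)\le\Delta_i+2\eta$. The same holds with $d$ and $d'$ exchanged, so $b\|d-d'\|\le\sum_i\Delta_i+2\eta$.

Now fix $D$ and all coordinates of $\lambda$ except the $i$th, and let $g(t)$ be the value of $f$ when that coordinate is $t$. The function $g$ is concave and nondecreasing, with $0\le g(0)\le g(1/2)\le R$. Hence $\gamma(t)=g(t)-g(t-b)$ lies in $[0,2Rb]$ for $t\ge1$. The conditional mean of $\Delta_i$ is

$$\int_1^2\big(\gamma(t)-\gamma(t+b)\big)\,dt=\int_1^{1+b}\gamma-\int_2^{2+b}\gamma\ \le\ 2Rb^2 .$$

Therefore $\mathbb E\|d-d'\|\le2mRb+16R\theta/b=(m+32)R\sqrt\theta$. ∎

**The protected region.** Set

$$\delta=\frac{4R}{n}=96m,\qquad \mu=\frac{(m+32)R}{\sqrt n}=24m(m+32)\sqrt n,\qquad\rho=4\mu .$$

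Our parameters satisfy $\mu\le k/(24m)$, $\delta\le N$ and $R\le N$.

Given $j$, $\kappa$ and $\lambda$, the *rivals* of a point $x\in Q$ form the set

$$\mathcal R(x)=\big(U\setminus\sigma_\kappa(Q)\big)\ \cup\ \sigma_\kappa\big(\{x'\in Q:\ \lambda\cdot x'\le\lambda\cdot x+\delta,\ \|x'-x\|>\rho\}\big).$$

Call $x$ an *anchor* if $\sigma_\kappa(x)\in\Phi_j(\mathcal R(x)\cup\{\sigma_\kappa(x)\})$. Let $Z(j,\kappa,\lambda)$ be the set of all $z\in\mathbb Z^m$ such that some anchor $x$ satisfies $\|z-x\|\le\rho$ and $|\lambda\cdot(z-x)|\le\delta$. This set does not depend on $c_0,\dots,c_{n-1}$. We first show that it is small.

**Lemma 3** *For all $j$ and $\lambda$, we have $\sum_{\kappa\in\mathcal K}|Z(j,\kappa,\lambda)|\le45\,mN(5\rho)^{m-1}W$.*

*Proof.* Cut $Q$ into slabs according to the value of $\lfloor\lambda\cdot x/\delta\rfloor$. There are at most $8mN/\delta+1\le9mN/\delta$ slabs.

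Fix a slab. For each $\kappa$, choose a maximal set $P_\kappa$ of anchors in the slab with pairwise distances greater than $\rho$. Let $P=\bigcup_\kappa\sigma_\kappa(P_\kappa)$. For each $x\in P_\kappa$, all elements of $P$ other than $\sigma_\kappa(x)$ are rivals of $x$. Heredity then gives $\Phi_j(P)=P$, so $\sum_\kappa|P_\kappa|\le W$.

By maximality, each $z\in Z(j,\kappa,\lambda)$ satisfies $\|z-x\|\le2\rho$ and $|\lambda\cdot(z-x)|\le2\delta$ for some $x$ in the set $P_\kappa$ of some slab. Given $x$, there are at most $(4\rho+1)^{m-1}\le(5\rho)^{m-1}$ choices for the first $m-1$ coordinates of $z$. Since $\lambda_m\ge1$, there are then at most $4\delta+1\le5\delta$ choices for the last. Multiplying these bounds proves the lemma. ∎

Write $Z=Z(T,\kappa,\lambda)$. Although $Z$ is small, validity forces the point $c_T+d^T$ to lie in it often.

**Lemma 4** $\Pr[c_T+d^T\in Z]\ge1/2$.

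*Proof.* By (2), the mean of $f_{T+1}(\lambda)-f_T(\lambda)$ is at most $R/n=\delta/4$. Consider the set

$$C=\{d\in D_T:\ \lambda\cdot d\le f_T(\lambda)+2\delta\}.$$

By Lemma 2 with $\eta=2\delta$ and $\theta=1/n$, its expected diameter is at most $\mu=\rho/4$. Markov's inequality shows that, with probability at least $1/2$,

$$f_{T+1}(\lambda)\le f_T(\lambda)+\delta\qquad\text{and}\qquad\operatorname{diam}C\le\rho.$$

Assume both, and let $x=c_T+d^{T+1}$. We have $d^T,d^{T+1}\in C$. Also $x\in Q$, since $\|d^{T+1}\|\le\lambda\cdot d^{T+1}\le R\le N$.

We claim that $\mathcal R(x)\subseteq B_T$. Rivals from other scales belong to $B_T$ by (1). Suppose a rival $\sigma(x')$ is not in $B_T$. Then $x'=c_T+d'$ with $d'\in D_T$, and

$$\lambda\cdot d'\le f_{T+1}(\lambda)+\delta\le f_T(\lambda)+2\delta.$$

So $d'\in C$ and $\|x'-x\|\le\rho$, contrary to the definition of a rival.

Since $d^{T+1}\in D_{T+1}$, the rule $\Phi_T$ keeps $\sigma(x)$ in $B_T\cup\{\sigma(x)\}$. By the claim and heredity, $x$ is an anchor. Finally, $c_T+d^T$ is within $\rho$ of $x$, and their scalar products with $\lambda$ differ by at most $\delta$. ∎

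This does not yet bound $|Z|$ from below. The offset $d^T$ depends on the trajectory, and could steer $c_T+d^T$ into $Z$. The different magnitudes of the $\tau_j$ let us remove this dependence step by step.

**Lemma 5** $\Pr[c_T\in Z]\ge1/4$.

*Proof.* For $0\le i\le\ell$, let

$$T_i=4^i\lfloor T/4^i\rfloor,\qquad\pi_i=\Pr[c_T+d^{T_i}\in Z].$$

Then $\pi_0\ge1/2$ by Lemma 4. Also $\pi_\ell=\Pr[c_T\in Z]$, because $T_\ell=0$.

Fix $i<\ell$. The indices $T_i$ and $T_{i+1}$ lie in the same block of length $4^{i+1}$, and this block is uniform among the $n/4^{i+1}$ blocks. By (2), the variable $\eta=f_{T_i}(\lambda)-f_{T_{i+1}}(\lambda)$ has mean at most $R4^{i+1}/n$. Both $d^{T_i}$ and $d^{T_{i+1}}$ belong to $D_{T_{i+1}}$. Lemma 2 with $\theta=4^{i+1}/n$ gives

$$\mathbb E\|d^{T_i}-d^{T_{i+1}}\|\le2^{i+1}\mu .$$

Condition on $T$. If $T_i=0$, the events defining $\pi_i$ and $\pi_{i+1}$ coincide. Otherwise, condition also on all the other drawn variables except $\tau_{T_i}$. This fixes $Z$. It also fixes $d^{T_i}$ and $d^{T_{i+1}}$, because $D_j$ does not depend on $\tau_j,\tau_{j+1},\dots$

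Since $T_i\le T$, the point $c_T$ is now uniform on a discrete cube with at least $k3^i$ points per side. Translating this distribution by an integer vector $v$ changes the probability of any set by at most $m\|v\|/(k3^i)$. Averaging over the conditioning gives

$$|\pi_i-\pi_{i+1}|\le\frac{m\,2^{i+1}\mu}{k\,3^i}.$$

Summing over $i$, we obtain $|\pi_0-\pi_\ell|\le6m\mu/k\le1/4$. ∎

*Proof of Theorem 1(a).* Condition on all drawn variables except $c_0$. Then $Z$ is fixed and $c_T$ is uniform on $N^m$ points. Lemmas 5 and 3 give

$$\frac14\ \le\ \frac{\mathbb E|Z|}{N^m}\ \le\ \frac{45\,m\,W}{|\mathcal K|}\Big(\frac{5\rho}{N}\Big)^{m-1}.$$

Substituting the values of $\rho$ and $N$, we get

$$W\ \ge\ \frac{|\mathcal K|}{180\,m}\left(\frac{k\sqrt n}{120\,m(m+32)}\right)^{m-1}.$$

Since $k\ge1/(2\varepsilon)$ and $\sqrt n\ge\frac12\min\{\sqrt L,k/\Gamma\}$, this is $\Omega(W^*)$. ∎

### 3.2 A Rule of Optimal Width

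The bound is attained by keeping the best label for each member of a family of weighted power means. Set

$$p=\Big\lceil\frac{4\ln(8m(m+1))}{\varepsilon}\Big\rceil,\qquad h=\max\Big\{\frac1p,\frac1{4m\sqrt L}\Big\},\qquad q=1+h .$$

Let $G=\{1,q,\dots,q^H\}$, where $H$ is the least integer with $q^H\ge h^{-2}(K+1)^{p+1}$. The rule $\Phi^*$ is the following function, with ties broken lexicographically.

Function `GetLabelsPowerMean`(nonempty label set $A$)
01 $\mathcal L_{\rm out}\leftarrow\emptyset$
02 **for all** $a\in G^m$ with $\min_i a_i=1$ **do**
03 add to $\mathcal L_{\rm out}$ the label $v\in A$ minimizing $\sum_i a_i(v_i+1)^{-p}$
04 **done**
05 **return** $\mathcal L_{\rm out}$

This rule is hereditary. It retains a minimizer for every $a\in G^m$, since $a$ can be divided by its smallest coordinate. Its width is at most $m(H+1)^{m-1}$, and $H=O(p\log K/h)$, so the width is $O(W^*)$. Validity follows from the next statement.

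**Proposition 1** *Let $L'\le L$, and let $\tau_0,\dots,\tau_{L'-1}\in\mathbb Z_+^m$ have sum $u\le K\mathbf 1$. Let $M_{L'}=\{0\}$ and $M_j=\Phi^*(A_j)$, where each $A_j$ is any label set containing $M_{j+1}+\tau_j$. Then some label of $M_0$ ε-dominates $u$.*

*Proof.* Add $\mathbf 1$ to all labels, so that they lie in $[1,\infty)^m$. For a finite nonempty set $S$ of such vectors and $a\in\mathbb R_+^m$, put

$$F_S(a)=\min_{s\in S}\sum_ia_is_i^{-p}.$$

This function is concave, nondecreasing and positively homogeneous. Adding labels can only decrease it, and pruning leaves its values on $G^m$ unchanged.

We follow a target $y$ that starts at $\mathbf 1$, is translated together with the labels, and ends at $\bar y=u+\mathbf 1$. Define

$$\Lambda=(K+1)/h^2,\qquad b_i(y)=\Lambda\,y_i^{p+1}/\bar y_i.$$

For $\mathbf 1\le y\le\bar y$ we have $h^{-2}\le b_i(y)\le q^H$. For $0\le\alpha\le q^H$, let $[\alpha]$ be the largest element of $G$ not exceeding $\max\{\alpha,1\}$. Thus $[\alpha]\ge\alpha/q$. This rounding is applied to vectors coordinatewise.

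Let $\omega$ be uniform on $[0,1]^m$, and write $\omega b$ for the coordinatewise product. We use two potentials:

$$\Psi(S,y)=\mathbb E\,F_S(\omega b(y)),\qquad\Psi^G(S,y)=\mathbb E\,F_S([\omega b(y)]).$$

As $\mathbb E\min_i\omega_i=1/(m+1)$ and $q\le2$,

$$\frac{F_S(b(y))}{m+1}\le\Psi(S,y)\le2\Psi^G(S,y).\tag{3}$$

Initially, both potentials are at most $\Lambda\sum_i1/\bar y_i$. We will show that the final set $S=M_0+\mathbf 1$ satisfies

$$\Psi(S,\bar y)\le8m\Lambda.\tag{4}$$

*Case 1: $h=1/p$.* Neither adding labels nor pruning increases $\Psi^G$. It suffices to prove

$$\Psi^G(S+\tau,y+\tau)\le\Psi^G(S,y)+4\Lambda\sum_i\tau_i/\bar y_i,\tag{5}$$

since summing then gives $\Psi^G\le4m\Lambda$ at the end, and (3) gives (4).

The function $t\mapsto\Psi^G(S+t\tau,y+t\tau)$ is a finite sum of products of Lipschitz functions on $[0,1]$. We bound its derivative almost everywhere. Below, $F$, $y$ and $b$ denote their values at time $t$. We write $a=[\omega b]$, and $s=s(a)$ is a label attaining $F(a)$.

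The motion of the labels contributes at most $-p\sum_i\tau_i\,\mathbb E[a_is_i^{-p-1}]$.

To account for the change in the distribution of $a_i$, fix the other coordinates of $a$. Let $f(g)$ be the value of $F$ when $a_i=g$. Then

$$\mathbb E f(a_i)=f(1)+\sum_{g\in G,\ qg\le b_i}\Big(1-\frac{qg}{b_i}\Big)\big(f(qg)-f(g)\big).$$

Using the label that attains $f(g)$, we get $f(qg)-f(g)\le hg\,s_i^{-p}$. Moreover, $\Pr[a_i=g]\ge hg/b_i$ whenever $qg\le b_i$. Hence

$$b_i\frac{\partial}{\partial b_i}\mathbb Ef(a_i)=\sum_{g\in G,\ qg\le b_i}\frac{qg}{b_i}\big(f(qg)-f(g)\big)\le q\,\mathbb E[a_is_i^{-p}].$$

The derivative of $\ln b_i$ in $t$ is $(p+1)\tau_i/y_i$. With $\xi_i=y_i/s_i$, the total derivative is therefore at most

$$\sum_i\frac{\tau_i}{y_i^{p+1}}\ \mathbb E\Big[a_i\big((p+1)q\,\xi_i^p-p\,\xi_i^{p+1}\big)\Big].$$

The inner parenthesis is largest at $\xi_i=q$, where it equals $q^{p+1}=(1+1/p)^{p+1}\le4$. Since $a_i\le b_i$, inequality (5) follows.

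*Case 2: $h=1/(4m\sqrt L)$.* For real numbers $y,s>0$ and $\tau\ge0$,

$$\frac{(y+\tau)^{p+1}}{(s+\tau)^p}\le\frac{y^{p+1}}{s^p}+\tau,$$

because the derivative of the left side in $\tau$ has the form $(p+1)\xi^p-p\xi^{p+1}\le1$. So a translation increases $\Psi$ by at most $\Lambda\sum_i\tau_i/\bar y_i$. We show that a pruning multiplies $\Psi$ by at most $1+1/L$. The final value is then at most $e\,m\Lambda$, which gives (4).

Let $F$ and $F'$ be the functions before and after pruning. Then $F'\ge F$, with equality on $G^m$. Write $b=b(y)$, $a=\omega b$, $\Psi=\mathbb EF(a)$ and $t=2mh\le1/2$.

Suppose first that $a\ge\mathbf 1$. Let $\tilde a=2[a]-a$, so that $(1-2h)a\le\tilde a\le a$. By concavity,

$$F'(a)\le2F'([a])-F'(\tilde a)\le2F([a])-F(\tilde a).$$

Choose a label $s$ attaining $F(a)$, and put $\gamma(w)=\sum_iw_is_i^{-p}-F(w)$. The function $\gamma$ is convex and nonnegative, and $\gamma(a)=0$. Therefore

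$$F'(a)-F(a)\le\gamma(\tilde a)-2\gamma([a])\le\gamma(\tilde a).$$

The point $\tilde a$ is a convex combination of $a$ and the points $a-ta_ie_i$, with weight at most $1/m$ on each of the latter. Since also $\gamma(a+ta_ie_i)\ge0$,

$$F'(a)-F(a)\le\frac1m\sum_i\gamma(a-ta_ie_i)\le\frac1m\sum_i\big(2F(a)-F(a-ta_ie_i)-F(a+ta_ie_i)\big).\tag{6}$$

The summands on the right are nonnegative for every $a$, so we may bound their means over all $\omega$. Let $\psi(\beta)$ be the mean of $F(\omega b)$ when $b_i$ is replaced by $\beta b_i$. The $i$th summand has mean $2\psi(1)-\psi(1-t)-\psi(1+t)$.

The function $\beta\psi(\beta)$ is the integral from $0$ to $\beta$ of a nondecreasing function, so it is convex. The function $\psi$ is concave and nonnegative on $[0,\infty)$, so $\psi(1+t)\le(1+t)\Psi$ and $\psi(1-t)\ge(1-t)\Psi$. Using these two facts in turn,

$$2\psi(1)-\psi(1-t)-\psi(1+t)\le t\big(\psi(1+t)-\psi(1-t)\big)\le2t^2\Psi=8m^2h^2\Psi .$$

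It remains to treat the event that some $a_i<1$. Its probability is at most $mh^2$. On this event, (3) gives

$$F'(a)\le F'(b)\le qF'([b])=qF([b])\le 2F(b)\le2(m+1)\Psi.$$

Together with (6), this yields $\mathbb EF'(a)\le(1+11m^2h^2)\Psi\le(1+1/L)\Psi$, as required.

*End of the proof.* By (3) and (4), some $v\in M_0$ satisfies

$$\sum_i\Big(\frac{u_i+1}{v_i+1}\Big)^p\le8m(m+1).$$

By the choice of $p$, we have $u_i+1\le e^{\varepsilon/4}(v_i+1)\le(1+\varepsilon/2)(v_i+1)$ for all $i$. If $v_i=0$, the integer $u_i$ is $0$. Otherwise $u_i\le(1+\varepsilon/2)v_i+\varepsilon/2\le(1+\varepsilon)v_i$. ∎

*Proof of Theorem 1(b).* Use $\Phi^*$ for every message entry. For a feasible solution $x$, apply Proposition 1 with $\tau_j=u_j(x_{\mathbf C_j})$ and $M_j=\mathcal M_j[x_{\mathbf S_j}]$. ∎

## 4 Extensions

In the lower bound, forbidden entries serve only to keep the cliques small.

**Proposition 2** *If $K\ge\varepsilon^{-4}$, the bound $\Omega(W^*)$ also holds for hereditary schemes that are required to be valid only on chains without forbidden entries, cliques of up to $L$ attributes being allowed.*

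*Proof.* Only Lemma 1 uses forbidden entries. Take instead the cliques $\{V_0,\dots,V_j\}$, for $0\le j\le L-1$. Let $\Phi_j$ be the rule of clique $j$ for the separator value $(*,\dots,*)$.

Set $u_j=0$ unless $j\le n-1$ and $V_0=\dots=V_{j-1}=*$. In that case, let $u_j$ equal

- $v$, if $V_j=v\in B_j$;
- $0$, if $V_j\in U\setminus B_j$;
- $\sigma(\tau_{j+1})$, if $V_j=*$ and $j\le n-2$;
- $\sigma(c_{n-1}+r\mathbf 1)$, if $V_j=*$ and $j=n-1$.

The chain is $K$-bounded as before. A message entry equals $\{0\}$ whenever $j\ge n$ or its separator value is not $(*,\dots,*)$. For $j\le n-1$, the rule $\Phi_j$ therefore receives $B_j\cup I_j$, possibly together with the zero vector. A label created as the zero vector is never useful, so the proof of Lemma 1 applies unchanged. ∎

One may also let the algorithm choose its rule after looking at the data, or at random. To reach width $O((\log K/\varepsilon)^{m-1})$ in this way on long chains, it needs $\Omega(\varepsilon^{-(m-1)})$ hereditary rules to choose from.

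**Proposition 3** *Let $K\ge\varepsilon^{-4}$. Suppose each message entry has a menu of at most $g$ hereditary rules of width at most $W$, fixed independently of the tables. If, for every $K$-bounded chain of $L$ cliques, some choice from the menus produces an ε-covering, then $gW=\Omega(W^*)$.*

*Proof.* The union of the rules in a menu is a hereditary rule of width at most $gW$. Use these unions as the rules $\Phi_j$ of Section 3.1. The proof of Lemma 1 needs only that singletons are kept and that the labels kept from $A_j$ belong to $\Phi_j(A_j)$. Both hold for every choice from the menus. The rest of the argument is unchanged. ∎

Finally, consider GAI trees. A candidate label is now a table entry plus one compatible label from each child's message, and $K$ bounds the partial sums over all rooted subtrees. Chains are trees, so the lower bound still applies.

**Proposition 4** *On GAI trees with $L$ cliques, there is a valid hereditary scheme of width $O\big(W^*\log^{2(m-1)}(2L)\big)$.*

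*Proof.* Link each clique to a child with the largest subtree. This partitions the tree into paths, and any route from a leaf to the root meets at most $d=1+\lfloor\log_2L\rfloor$ of them. Use $\Phi^*$ with tolerance $\varepsilon'=\varepsilon/(2d)$, which gives the stated width.

Fix a feasible solution and one of the paths. By induction, each subtree hanging from the path sends a compatible label that approximates the solution's utility in that subtree. Include these labels, along with the solution's table entries, in the vectors $\tau_j$ of Proposition 1. The path then loses one further factor of at most $1+\varepsilon'$. The loss at the root is at most $(1+\varepsilon')^d\le1+\varepsilon$. ∎

## 5 Conclusion

We have determined the optimal width of deterministic hereditary pruning on GAI chains, up to a factor depending only on $m$, whenever $K\ge\varepsilon^{-4}$. The extra resolution needed along each of $m-1$ objectives grows like $\sqrt L$ until $L$ reaches $\varepsilon^{-2}$, and then stays at $1/\varepsilon$. The message sizes of Dubus *et al.* [2009] can thus be reduced substantially, but no hereditary rule brings them down to the size of the final covering.

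The setting is related to bounded archiving [Laumanns *et al.*, 2002; López-Ibáñez *et al.*, 2011]. There, stored vectors are never translated, and a fixed grid of ratio $1+\varepsilon$ suffices. Unconditional lower bounds for other models of approximate dynamic programming are given by Alekhnovich *et al.* [2011] and by Jukna and Seiwert [2020].

Two of our arguments have antecedents elsewhere. Lemma 5 freezes a process at an earlier time and uses the fresh noise for smoothing. This adapts a device used to prove that solutions of stochastic equations have densities [Fournier and Printems, 2010; Debussche and Romito, 2014]. The second-order loss in Case 2 of Proposition 1 is analogous to the projection error of max-plus finite elements [Akian *et al.*, 2008].

Our lower bound concerns message size, and is not a bound on the running time of arbitrary algorithms. We leave open the optimal width for non-hereditary rules, for rules with unrestricted randomness, and for nets that have both small cliques and no hard constraints.

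## References

[Akian *et al.*, 2008] M Akian, S Gaubert, and A Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control and Optimization*, 47(2), 2008.

[Alekhnovich *et al.*, 2011] M Alekhnovich, A Borodin, J Buresh-Oppenheim, R Impagliazzo, A Magen, and T Pitassi. Toward a model for backtracking and dynamic programming. *Computational Complexity*, 20(4), 2011.

[Ashvinkumar, 2026] V Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

[Ashvinkumar *et al.*, 2025] V Ashvinkumar, A Bernstein, and A Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. In *SODA*, 2025.

[Chernoff, 1954] H Chernoff. Rational selection of decision functions. *Econometrica*, 22(4), 1954.

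[Debussche and Romito, 2014] A Debussche and M Romito. Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. *Probability Theory and Related Fields*, 158, 2014.

[Dubus *et al.*, 2009] J-P Dubus, C Gonzales, and P Perny. Multiobjective optimization using GAI models. In *IJCAI*, 2009.

[Fournier and Printems, 2010] N Fournier and J Printems. Absolute continuity for some one-dimensional processes. *Bernoulli*, 16(2), 2010.

[Jukna and Seiwert, 2020] S Jukna and H Seiwert. Approximation limitations of pure dynamic programming. *SIAM J. Computing*, 49(1), 2020.

[Laumanns *et al.*, 2002] M Laumanns, L Thiele, K Deb, and E Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation*, 10(3), 2002.

[López-Ibáñez *et al.*, 2011] M López-Ibáñez, J Knowles, and M Laumanns. On sequential online archiving of objective vectors. In *EMO*, 2011.

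[Papadimitriou and Yannakakis, 2000] C H Papadimitriou and M Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[Perny and Spanjaard, 2008] P Perny and O Spanjaard. Near admissible algorithms for multiobjective search. In *ECAI*, 2008.

[Plott, 1973] C R Plott. Path independence, rationality, and social choice. *Econometrica*, 41(6), 1973.

[Tsaggouris and Zaroliagis, 2009] G Tsaggouris and C Zaroliagis. Multiobjective optimization: improved FPTAS for shortest paths and non-linear objectives with applications. *Theory of Computing Systems*, 45(1), 2009.

[Warburton, 1987] A Warburton. Approximation of Pareto optima in multiple-objective, shortest-path problems. *Operations Research*, 35(1), 1987.
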